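# A Linear-Size Semidefinite Relaxation That Is Nearly Tight on Every Instance of Affine Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for convex relaxations of subspace clustering rest on assumptions such as independent subspaces, a random data model, or a cover of the parameter space that separates the unknown solution. We show that none is needed. For $k$ models with $d$ parameters each and any $\varepsilon>0$, we give a semidefinite relaxation with one moment matrix shared by all data and $k$ blocks per datum. The order of these matrices depends only on $k$, $d$ and $\varepsilon$. On every data set the value is within a factor $1+\varepsilon$ of the optimum, and near-optimal models can be extracted from the shared matrix. The result holds for every sum of minima of nonnegative quadratics. For $k$-means, a level polynomial in $k/\varepsilon$ suffices in every dimension. In general the shared matrix has doubly exponential order, and we prove that no relaxation of this design can avoid such growth.

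## 1 Introduction

Let data $(A_i,b_i)\in\mathbb R^{l\times d}\times\mathbb R^l$, $i\in[n]$, and a number $k$ of models be given. Affine subspace clustering asks for

$$\mathrm{OPT}=\min_{x_1,\dots,x_k\in\mathbb R^d}\ \sum_{i\in[n]}\ \min_{j\in[k]}\|A_ix_j-b_i\|^2. \tag{1}$$

The choice $A_i=I$ gives $k$-means, and $l=1$ gives clusterwise linear regression. The *gap* of a relaxation is the ratio of OPT to its value.

For $k$-means, Peng and Wei [17] gave a semidefinite relaxation on $n\times n$ matrices. Silvestri, Reinelt and Schnörr [18] observed that its derivation breaks down for general $A_i$, and proposed another design. One matrix encodes the set of models, and each datum has its own matrix, dominated by the shared one. The size is therefore linear in $n$. They proved a condition under which the data decouple and the relaxation becomes useless, but no guarantee of success. Their later hierarchy [19] relies on a triangulation that separates the optimal models. This leaves open whether *any* relaxation of this design is nearly tight on all data.

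Other convex methods have guarantees for independent or suitably separated subspaces [7], for two components with random design [3], or for well-separated data [10]. Sparse moment hierarchies [15] also have linear size at each level and have been applied to subspace clustering [4]. The convergence rates in [13] give additive errors on a compact domain, at a level that grows with the number of blocks and the ratio of the coefficients to the error. They do not bound the gap at any fixed level, because OPT can be arbitrarily small compared with the data.

A second line of work is combinatorial. For fixed $k$ and dimension, fitting subspaces takes polynomial time, with an exponent depending on both. Already covering points by hyperplanes is NP-hard if either parameter is part of the input [2]. Small summaries that preserve the cost of all solutions do not exist for real data [11], and the known substitutes need bounded integer coordinates [6, 8].

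**Contribution, Organization.** Section 2 shows that sharing moments fails at every level if the objective is linear, as it is in [18]. Section 3 replaces the objective by one matrix inequality and states the main result: *the gap is at most $1+\varepsilon$ at a level that does not depend on the data or on $n$.* To our knowledge, no linear-size relaxation of (1) was known to have any finite gap. Section 4 contains the proof and a lower bound on the dimension of the shared variable. Section 5 treats $k$-means in arbitrary dimension and orthogonal distances to subspaces. Our results concern size and tightness. The levels are large, and we do not analyze numerical cost.

## 2 Clustering with Shared Moments

### 2.1 Problem, Lifting

Put $X=(x_1,\dots,x_k)\in\mathbb R^N$ with $N=kd$. The main theorem does not use this block structure, so we allow any $N,k\ge1$. A *loss* is a tuple $q=(q_1,\dots,q_k)$ of nonnegative polynomials of degree at most two on $\mathbb R^N$. Its cost is $c_q(X)=\min_jq_j(X)$. Each $q_j$ is a sum of squares (SOS) of affine functions. Given losses $q_i=(q_{ij})_j$ with costs $c_i$, we consider

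$$\mathrm{OPT}=\min_{X\in\mathbb R^N}F(X),\qquad F(X)=\sum_{i\in[n]}c_i(X). \tag{2}$$

Besides (1), this includes truncated least squares, where one $q_{ij}$ is constant.

Let $\mathcal P_r$ denote the polynomials in $X$ of degree at most $r$, and fix a *level* $t\ge1$. A linear functional $L$ on $\mathcal P_{2t+2}$ is *positive* if $L(p^2)\ge0$ for all $p\in\mathcal P_{t+1}$, that is, if its moment matrix is positive semidefinite. It is then nonnegative on every SOS in $\mathcal P_{2t+2}$. A *splitting* of $L$ is a $k$-tuple of positive functionals with sum $L$. The lifted constraints are

$$L(1)=1,\qquad (L_{i1},\dots,L_{ik})\ \text{is a splitting of }L\quad\text{for all }i\in[n]. \tag{3}$$

A point $X$ satisfies (3) as follows. Let $L$ be evaluation at $X$, put $L_{ij}=L$ for one $j$ minimizing $q_{ij}(X)$, and set the other $L_{ij}$ to zero.

### 2.2 Why a Linear Objective Fails

**Proposition 1.** *For 3-means on the four points $b_i=i/8\in\mathbb R$, the infimum of $\sum_{i,j}L_{ij}(q_{ij})$ subject to (3) is zero at every level, although $\mathrm{OPT}>0$.*

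*Proof.* Consider the solutions $X(s)=(s-1,s,s+1)$. Let $\mu_i$ give mass $\frac12-b_i^2$ to $s=b_i$ and mass $\frac12(\frac12+b_i^2\mp b_i)$ to $s=b_i\pm1$. Then $c_i(X(s))=0$ on the support of $\mu_i$. The moments of orders $0,1,2$ are $1,0,\frac12$ for every $i$.

Put $T=2t+2$. Let $\omega_i$ be the signed measure on $\{0,R,\dots,TR\}$ whose moments up to order $T$ equal those of $\mu_1-\mu_i$. The first three vanish, so the Vandermonde system gives weights $O(R^{-3})$. For large $R$, the measures

$$\mu_i+\omega_i+R^{-5/2}\sum_{a=0}^T\delta_{aR}$$

are nonnegative and share their moments up to order $T$. Normalize them and split the $i$-th one according to the center nearest to $b_i$. This satisfies (3), with objective $O(R^{-1/2})$. □

A bounding polytope does not help, since shrinking the example preserves its gap. In particular, shrink it into one simplex of a fixed cover and sum the marginals of the three centers. This shows that the relaxation of [18] has unbounded gap for that cover.

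## 3 A Scale-Free Relaxation

### 3.1 Relaxation, Main Result

In Proposition 1, a tiny mass on expensive solutions absorbs all differences between higher moments. To exclude this, we require that the cost stay below a bound $\tau$ under every reweighting by a square:

$$\sum_{i\in[n]}\sum_{j\in[k]}L_{ij}(q_{ij}\,p^2)\ \le\ \tau\,L(p^2)\qquad\text{for all }p\in\mathcal P_t. \tag{4}$$

Imposing the objective as a constraint and reweighting by squares are established devices [12, 1].

For fixed $\tau$, (4) is one linear matrix inequality. Thus (3)–(4) is a semidefinite feasibility problem with $nk+1$ blocks of order at most $\binom{N+t+1}{N}$. It involves no polytope and is invariant under affine changes of $X$.

Let $\tau_t$ be the infimum of the feasible $\tau$. Every larger $\tau$ is feasible, so $\tau_t$ can be located by bisection. It is nondecreasing in $t$, and $0\le\tau_t\le\mathrm{OPT}$ by Section 2.1. Throughout, $0<\varepsilon\le1$, and the constants in $O(\cdot)$ are absolute.

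**Theorem 1 (Tightness).** *There is a level $t^*=t^*(k,N,\varepsilon)\le\exp\big((2kN/\varepsilon)^{O(N^3)}\big)$ such that, for all $t\ge t^*$, all $n$ and all instances of (2),*

$$\tau_t\ \le\ \mathrm{OPT}\ \le\ (1+\varepsilon)\,\tau_t .$$

A polynomial level suffices if a small fraction of the data may be discarded.

**Theorem 2 (Polynomial Level).** *There is $t_0\le(2kN/\varepsilon)^{O(1)}$ with the following property. Suppose (3)–(4) is feasible with $t\ge t_0$ and $\tau>0$, and let $\pi$ be a positive probability vector on $[n]$. Then there are $X\in\mathbb R^N$ and $Z\subseteq[n]$ with $\pi(Z)\le\varepsilon$ and $\sum_{i\notin Z}c_i(X)\le(1+\varepsilon)\tau$.*

### 3.2 Prices, Rounding

Let $L$ be positive with $L(1)=1$, and let $r<t$. The form $L(pp')$ makes

$$\mathcal H_r=\mathcal P_r/\{p:L(p^2)=0\}$$

a Euclidean space. Its dimension $n_r$ satisfies $1\le n_r\le(r+1)^N$. Choose $p_1,\dots,p_{n_r}\in\mathcal P_r$ representing an orthonormal basis, and put $\sigma_r=\frac1{n_r}\sum_ap_a^2$. This is the normalized Christoffel–Darboux kernel of $L$ on the diagonal, and $L(\sigma_r)=1$. Define the *price* of a loss $q$ by

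$$\ell_r(q)=\inf\Big\{\sum_jL_j(q_j\sigma_r):\ (L_j)_j\text{ a splitting of }L\Big\}.$$

Prices are nonnegative and positively homogeneous in $q$. Averaging (4) over $p_1,\dots,p_{n_r}$ gives

$$\sum_{i\in[n]}\ell_r(q_i)\le\tau. \tag{5}$$

**Theorem 3 (Rounding).** *Let $t\ge t^*$, and let $L$ be positive with $L(1)=1$. There are $r<t$, points $Y_1,\dots,Y_M\in\mathbb R^N$ with $M\le t^*$, and a probability vector $\lambda$ such that*

$$\sum_{a\in[M]}\lambda_a\,c_q(Y_a)\le(1+\varepsilon)\,\ell_r(q)\qquad\text{for every loss }q. \tag{6}$$

Theorem 1 follows: summing (6) over the data and using (5) gives $\min_aF(Y_a)\le(1+\varepsilon)\tau$ for every feasible $\tau$.

Theorem 3 applies to every feasible $L$, including one averaged over all relabelings of the clusters. The symmetry discussed in [18] therefore does no harm here.

### 3.3 Algorithm

Condition (6) is a first-order statement over the reals whose length is independent of $n$. Hence the $Y_a$ can be found from $L$ by quantifier elimination.

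**Algorithm 1:** Rounding from the Shared Matrix

**Data:** losses $q_1,\dots,q_n$, accuracy $\varepsilon$, bound $\tau$
**Result:** a solution of cost at most $(1+\varepsilon)\tau$, or the conclusion $\mathrm{OPT}>\tau$

1. Solve (3)–(4) at level $t^*$. If it is infeasible, report $\mathrm{OPT}>\tau$.
2. From $L$ alone, compute $Y_1,\dots,Y_M$ as in Theorem 3.
3. Return the $Y_a$ with the smallest cost $F(Y_a)$.

## 4 Analysis

We first show that prices bound the optimum of every small set of losses. Sampling extends this to all the data, but only for truncated costs. A geometric lemma then removes the truncation.

We use the following standard fact [9, 21], in which $C$ is an absolute constant.

**Sampling Fact.** *Let $\pi$ be a probability measure on a finite set $\Omega$. For $z\in\mathbb R^a$ let $R_z=\{\omega:\Phi_\omega(z)\}$, where each $\Phi_\omega$ is a conjunction of at most $b$ strict or weak polynomial inequalities of degree at most two. The sets $R_z$ cut out at most $(Cbh)^a$ subsets of any $h$ elements. For $0<\delta\le1$ there is a $\delta$-approximation of size at most $(2ab/\delta)^C$, that is, a multiset whose fraction in each $R_z$ is within $\delta$ of $\pi(R_z)$.*

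### 4.1 One Multiplier for All Small Subproblems

**Lemma 1 (Soft Minimum).** *Let $0<\delta\le1$, $m=\lceil k/\delta\rceil$ and $s=2hkm$. Let $g_{ij}\in\mathcal P_2$, $i\in[h]$, $j\in[k]$, be bounded below by a positive constant, and put $\gamma=\min_X\sum_i\min_jg_{ij}(X)$. There are $w\in\mathcal P_s$, $\psi_i\in\mathcal P_{2s+2}$ and $\kappa>0$ such that the following are SOS:*

$$w^2-\kappa,\qquad \sum_i\psi_i-\gamma w^2,\qquad (1+\delta)w^2g_{ij}-\psi_i\quad\text{for all }i,j.$$

*Proof.* Put

$$u_{ij}=\prod_{j'\ne j}g_{ij'}^m,\qquad w_i=\sum_ju_{ij},\qquad w=\prod_iw_i,\qquad \psi_i=\frac{w^2}{w_i}\sum_ju_{ij}g_{ij}.$$

Each $g_{ij}$ is a positive constant plus an SOS. This property passes to sums and products, hence to $w^2$. Next,

$$\sum_i\psi_i-\gamma w^2=w\sum_{z\in[k]^h}\Big(\prod_iu_{i,z_i}\Big)\Big(\sum_ig_{i,z_i}-\gamma\Big).$$

The last factor is a nonnegative quadratic, so this is an SOS.

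The third polynomial equals $w^2/w_i$ times

$$\Big(\delta w_i-\frac{k-1}{m}u_{ij}\Big)g_{ij}+\sum_{j'\ne j}\Big[u_{ij'}(g_{ij}-g_{ij'})+\frac1m u_{ij}g_{ij}\Big].$$

The first term is an SOS because $\delta\ge k/m$. Write $a=g_{ij}$, $b=g_{ij'}$ and $v=\prod_{j''\ne j,j'}g_{ij''}^m$. The square bracket equals

$$\frac{va}{m}\big(ma^m-ma^{m-1}b+b^m\big)=\frac{va}{m}\Big(a^m+(a-b)^2\sum_{e=1}^{m-1}e\,a^{e-1}b^{m-1-e}\Big),$$

which is an SOS as well. □

The denominator $w^2$ depends on the subproblem, so certificates for many subproblems cannot simply be added. The key point is that $\sigma_r$ can replace all these denominators at once: for a suitable $r$, the multiples of any such $w$ fill almost all of $\mathcal H_r$. This is a Følner-type argument. Related small-codimension arguments for Christoffel–Darboux kernels appear in [20].

**Proposition 2.** *Let $H\in\mathbb N$ and $0<\delta\le1$. Put $s=2Hk\lceil k/\delta\rceil$ and $T=\lceil4N^2s/\delta^2\rceil$, and let $t>sT$. For every positive $L$ with $L(1)=1$ there is $r<t$ such that any $h\le H$ losses satisfy*

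$$\min_X\sum_{i\in[h]}c_i(X)\le(1+\delta)^2\sum_{i\in[h]}\ell_r(q_i).$$

*Proof.* Some $r\in\{s,2s,\dots,Ts\}$ has $n_r\le(1+\delta)n_{r-s}$. Otherwise

$$n_{sT}>(1+\delta)^T\ge e^{\delta T/2}\ge e^{N\sqrt{sT}}\ge(sT+1)^N,$$

which is impossible. Fix this $r$. It does not depend on the losses.

Take a splitting $(L_{ij})_j$ of $L$ for each $i$. Put $g_{ij}=q_{ij}+\beta$ with $\beta>0$, and consider the positive semidefinite form

$$Q(p,p')=\sum_{i,j}L_{ij}(g_{ij}pp'),\qquad p,p'\in\mathcal P_r.$$

If $L(p^2)=0$, then $L_{ij}(p^2)=0$ for all $i,j$. Since $\deg(g_{ij}p')\le t+1$, Cauchy–Schwarz gives $Q(p,p')=0$. Thus $Q$ is a form on $\mathcal H_r$, and

$$\frac{\operatorname{tr}Q}{n_r}=\sum_{i,j}L_{ij}(q_{ij}\sigma_r)+h\beta. \tag{7}$$

Apply Lemma 1. For $p\in\mathcal P_{r-s}$ we obtain

$$(1+\delta)\,Q(wp,wp)\ge\sum_{i,j}L_{ij}(\psi_ip^2)=L\Big(p^2\sum_i\psi_i\Big)\ge\gamma\,L(w^2p^2).$$

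Moreover $L(w^2p^2)\ge\kappa L(p^2)$, so the image of $w\mathcal P_{r-s}$ in $\mathcal H_r$ has dimension at least $n_{r-s}$. Extend an orthonormal basis of this image to one of $\mathcal H_r$. As $Q$ is positive semidefinite,

$$\operatorname{tr}Q\ge\frac{\gamma\,n_{r-s}}{1+\delta}\ge\frac{\gamma\,n_r}{(1+\delta)^2}.$$

Combine this with (7) and $\gamma\ge\min_X\sum_ic_i(X)$. Then let $\beta\to0$ and take the infimum over the splittings. □

### 4.2 Truncated Costs

**Lemma 2.** *For $B\ge1$ and $0<\delta\le1$ there is $t_1\le(2kNB/\delta)^{O(1)}$ such that the following holds for $t\ge t_1$. Every positive $L$ with $L(1)=1$ admits an $r<t$ such that, for any finitely many losses with $\ell_r(q_i)\le1$ and any probability vector $\pi$, some $X$ satisfies*

$$\sum_i\pi_i\min\{c_i(X),B\}\le1+4\delta.$$

*Proof.* Apply the Sampling Fact to the sets $\{i:c_i(X)>z\}$ with $(X,z)\in\mathbb R^{N+1}$. It gives a $(\delta/B)$-approximation $I$ of size at most $H=\lceil(2k(N+1)B/\delta)^C\rceil$. Integrating over $z\in[0,B]$ yields, for all $X$,

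$$\sum_i\pi_i\min\{c_i(X),B\}\le\frac1{|I|}\sum_{i\in I}c_i(X)+\delta.$$

Choose the level and $r$ by Proposition 2 for this $H$. The minimum of the right side is then at most $(1+\delta)^2+\delta\le1+4\delta$. □

*Proof of Theorem 2.* Put $\delta=\varepsilon/10$ and $B=2/(\delta\varepsilon)$, and take $t_0=t_1$ and $r$ from Lemma 2. Let $a_i=\ell_r(q_i)+\delta\tau\pi_i>0$. By (5), $\sum_ia_i\le(1+\delta)\tau$. Apply Lemma 2 to the losses $q_i/a_i$ with weights proportional to $a_i$. This gives an $X$ with

$$\sum_i\min\{c_i(X),Ba_i\}\le(1+4\delta)(1+\delta)\tau\le(1+\varepsilon)\tau.$$

Take $Z=\{i:c_i(X)>Ba_i\}$. The cost outside $Z$ is as claimed, and $B\delta\tau\,\pi(Z)\le2\tau$ gives $\pi(Z)\le\varepsilon$. □

### 4.3 Cores of Measures

The next lemma replaces a fixed portion of any mixture of solutions by one point that is almost as good for every loss. The proof uses an end-homogeneous sequence, as in the Erdős–Rado proof of Ramsey's theorem. It was suggested by the finiteness properties of convex sets over valued fields [5]. Step 3 follows the weak-net argument of [16].

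**Lemma 3 (Core).** *For $0<\eta\le\frac12$ there is $\alpha\in(0,1)$ with $\log(1/\alpha)\le(N/\eta)^{O(N^3)}$ such that the following holds. For every finitely supported probability measure $\nu$ on $\mathbb R^N$ there are a probability measure $\rho$ with $\alpha\rho\le\nu$ and a point $Y$ such that*

$$\rho\{X:(1+\eta)|f(X)|<|f(Y)|\}\le\eta\qquad\text{for every affine function }f.$$

*Proof.* As the support is finite and $f$ can be rescaled, it suffices to achieve

$$\rho\{|f|\le1\}>\eta\ \Longrightarrow\ |f(Y)|\le1+\eta. \tag{8}$$

For a finite nonempty set $A$ and $\kappa\ge1$, define the compact convex set

$$[A]_\kappa=\Big\{\sum_{x\in A}\lambda_xx:\ \sum_x\lambda_x=1,\ \sum_x|\lambda_x|\le\kappa\Big\}.$$

Put $\zeta=\eta/(10N)$ and $\theta=1+2\zeta$, so that $\theta^N\le1+\eta/4$. Two properties are immediate:

- Every affine $f$ satisfies $|f|\le\kappa\max_A|f|$ on $[A]_\kappa$.
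- If $x,x'\in[A]_\kappa$, then $x+\zeta(x-x')\in[A]_{\theta\kappa}$.

Set $K=4(N+2)$, $\xi=\eta/K^2$ and $m=\lceil2(N+1)/\eta\rceil$. Let $\beta_0=\eta/4$ and $\beta_e=\beta_{e-1}^{P+1}$, where the integer $P=(N/\eta)^{O(N^2)}$ is specified in Step 4 and depends only on $N$ and $\eta$. Then $\alpha=\beta_N^{N+1}$ satisfies the stated bound.

**Step 1: A minimal transversal.** Let $S\subseteq\operatorname{supp}\nu$ be nonempty, and let $E$ be an affine subspace of dimension $e$. Call $(S,E)$ *transversal* if $E$ meets $[A]_{\theta^{N-e}}$ for every $A\subseteq S$ with $\nu(A)\ge\beta_e\nu(S)$.

The pair $(\operatorname{supp}\nu,\mathbb R^N)$ is transversal. As long as possible, replace $(S,E)$ by a transversal pair $(S',E')$ with $S'\subseteq S$, $\nu(S')\ge\beta_e\nu(S)$, $E'\subset E$ and $\dim E'=e-1$. The final pair $(S,E)$ has $\nu(S)\ge\beta_N^N$. Write

$$\kappa=\theta^{N-e},\qquad D(A)=E\cap[A]_\kappa.$$

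If $e=0$, then $E=\{Y\}$, and (8) holds with $\rho=\nu(\cdot\mid S)$. Assume from now on that $e\ge1$.

**Step 2: Freezing a function.** Let $A\subseteq S$ with $\nu(A)\ge\beta_e\nu(S)$, and let $g$ be affine and nonconstant on $E$. By Step 1, $(A,E\cap\{g=0\})$ is not transversal. Hence there is $A'\subseteq A$ with $\nu(A')\ge\beta_{e-1}\nu(A)$ such that $g$ has no zero on $E\cap[A']_{\theta\kappa}$. We call the passage from $A$ to $A'$ a *cut*.

We will make at most $P$ successive cuts, starting from $S$. Every set $A$ in this chain has $\nu(A)\ge\beta_{e-1}^P\nu(S)$. So each cut is allowed, and

$$D(A'')\ne\emptyset\quad\text{whenever }A''\subseteq A\text{ and }\nu(A'')\ge\tfrac\eta4\nu(A). \tag{9}$$

Call $g$ *frozen* on $A$ if $|g(x)-g(x')|\le\xi|g(x)|$ for all $x,x'\in D(A)$. This property passes to subsets of $A$ and to scalar multiples of $g$. Functions constant on $E$ are frozen.

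Any other affine $g$ can be frozen with at most $1+\lceil\log_2(1/(\zeta\xi))\rceil$ cuts. After one cut, $g$ has a fixed sign, say positive, on $E\cap[A']_{\theta\kappa}$. Let $[a,b]$ be its range on $D(A')$. The second property above gives $a-\zeta(b-a)>0$, so $b-a<a/\zeta$. A cut with $g-(a+b)/2$ confines the range to one half of $[a,b]$. Repeat until its length is at most $\xi a$.

**Step 3: Piercing sets.** We claim that for each $A$ in the chain there is $W(A)\subseteq D(A)$, of size at most $w_0=(N/\eta)^{O(N)}$, such that every affine $f$ satisfies

$$\nu(|f|\le1\mid A)\ge\tfrac\eta2\ \Longrightarrow\ |f(x)|\le\kappa\ \text{ for some }x\in W(A). \tag{10}$$

Take an $(\eta/8)$-approximation $I$ of $\nu(\cdot\mid A)$ for intersections of $N+1$ slabs $\{|f|\le1\}$. Its size is $(N/\eta)^{O(1)}$. Group the functions satisfying the premise of (10) by the intersection of their slab with $I$. The Sampling Fact bounds the number of groups by some $w_0=(N/\eta)^{O(N)}$.

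Take $f_0,\dots,f_N$ in one group. The intersection of their slabs meets $I$ in the same set as each single slab. Hence its part $A''$ in $A$ has conditional mass at least $\eta/2-2\eta/8=\eta/4$. By (9), $D(A'')$ contains a point, and there all $|f_l|\le\kappa$. By Helly's theorem, the compact convex sets $D(A)\cap\{|f|\le\kappa\}$ of the entire group have a common point. One such point per group forms $W(A)$.

**Step 4: The construction.** For a finite nonempty $J\subset\mathbb R^N$, choose an affine basis $J'\subseteq J$ of $\operatorname{aff}J$ whose simplex has maximal volume. Extend it to an affine basis of $\mathbb R^N$, and let $G(J)$ consist of the $N+1$ barycentric coordinate functions. By Cramer's rule, the coordinates belonging to $J'$ have absolute value at most one on $J$. The other coordinates vanish on $J$.

Put $S_1=S$. For $u=1,\dots,m$, let $W_u=W(S_u)$. Obtain $S_{u+1}\subseteq S_u$ by freezing all functions in $G(J)$, for all $J\subseteq W_1\cup\dots\cup W_u$ with $1\le|J|\le N+1$. The total number of cuts is at most

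$$P:=m\,(mw_0)^{N+1}(N+1)\big(1+\lceil\log_2(1/(\zeta\xi))\rceil\big).$$

Choose $Y\in D(S_{m+1})$ and put $\rho=\frac1m\sum_{u=1}^m\nu(\cdot\mid S_u)$. Since $\nu(S_u)\ge\beta_e\nu(S)\ge\alpha$, we have $\alpha\rho\le\nu$.

**Step 5: Verification.** Suppose $\rho\{|f|\le1\}>\eta$. Then more than $\eta m/2\ge N+1$ of the sets $S_u$ satisfy the premise of (10). We obtain indices $u_1<\dots<u_{N+2}$ and points $z_l\in W_{u_l}$ with $|f(z_l)|\le\kappa$.

For $l\ge2$, put $J_l=\{z_1,\dots,z_{l-1}\}$. The functions in $G(J_l)$ are frozen on $S_{u_l}$, and $z_l,\dots,z_{N+2},Y$ all lie in $D(S_{u_l})$.

We claim that some $l\ge2$ has $z_l\in\operatorname{aff}J_l$ and $|g(z_l)|\le K$ for all $g\in G(J_l)$. Suppose not. Then for each $l\ge2$, a multiple $g_l$ of a function in $G(J_l)$ satisfies $g_l(z_l)=1$ and $|g_l|\le1/K$ on $J_l$. As $g_l$ is frozen, $|g_l(z_{l'})-1|\le\xi\le1/K$ for $l'\ge l$. Put $g_1=1$.

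The matrix $(g_l(z_{l'}))_{l,l'\in[N+2]}$ then differs from the upper triangular all-ones matrix $U$ by at most $1/4$ in the maximum row-sum norm. Since $U^{-1}$ has norm $2$, the matrix is invertible. This is impossible, because the affine functions form a space of dimension $N+1$.

Take $l$ as in the claim. By freezing, the coordinates that vanish at $z_l$ also vanish at $Y$. The others change by at most $\xi K$, and they belong to points of $J_l$, where $|f|\le\kappa$. Hence

$$|f(Y)|\le|f(z_l)|+(N+1)\xi K\kappa\le(1+\eta/4)\kappa\le1+\eta.$$

This proves (8). □

### 4.4 Proof of the Rounding Theorem

Put $\delta=\varepsilon/10$ and $\eta=\delta/(3k)$. Take $\alpha$ from Lemma 3, and let $B=2/(\alpha\delta)$. Let $M$ be the least integer with $(1-\alpha)^M\le\delta$, and put $\omega_a=\alpha(1-\alpha)^{a-1}$ for $a\in[M]$. Then $\omega_a>\alpha\delta$ and $\sum_a\omega_a\ge1-\delta$.

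Set $t^*=\max\{t_1,M\}$ with $t_1$ from Lemma 2. This satisfies the bound in Theorem 1. Take $r$ from the same lemma.

**Finitely many losses.** Let $q_1,\dots,q_h$ have prices at most one. There is a finitely supported probability measure $\nu$ with

$$\mathbb E_\nu\min\{c_i,B\}\le1+5\delta\qquad\text{for all }i\in[h].$$

Otherwise, the convex hull of the vectors $(\min\{c_i(X),B\})_i$ would miss $(-\infty,1+5\delta]^h$. A separating hyperplane would then give a probability vector contradicting Lemma 2.

Apply Lemma 3 to $\nu$, obtaining $\rho_1$ and $Y_1$. Apply it again to $(\nu-\alpha\rho_1)/(1-\alpha)$, and so on. After $M$ rounds, $\sum_a\omega_a\rho_a\le\nu$.

Write $q_{ij}=\|\phi\|^2$ with an affine map $\phi$. Choose a unit vector $v$ with $\langle v,\phi(Y_a)\rangle=\|\phi(Y_a)\|$. Lemma 3 for $f=\langle v,\phi\rangle$ shows that $(1+\eta)^2q_{ij}(X)\ge q_{ij}(Y_a)$ outside a set of $\rho_a$-mass at most $\eta$. A union bound over $j$ gives

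$$\mathbb E_{\rho_a}\min\{c_i,B\}\ge\frac{1-k\eta}{(1+\eta)^2}\min\{c_i(Y_a),B\}\ge(1-\delta)\min\{c_i(Y_a),B\}.$$

Hence $\sum_a\omega_a\min\{c_i(Y_a),B\}\le\frac{1+5\delta}{1-\delta}<2$. Since $\omega_aB>2$, no term is truncated. Therefore

$$\sum_a\omega_a\,c_i(Y_a)\le\frac{1+5\delta}{1-\delta}\qquad\text{for all }i\in[h]. \tag{11}$$

**All losses.** For each loss of price at most one, (11) defines a closed set of tuples $(Y_1,\dots,Y_M)$. We have shown that any finitely many of these sets intersect. One of them is compact: take the loss whose $k$ entries all equal a small positive multiple of $\|X\|^2$. So one tuple lies in all of the sets.

By homogeneity, this tuple satisfies $\sum_a\omega_ac_q(Y_a)\le\frac{1+5\delta}{1-\delta}\ell_r(q)$ for every loss $q$. Normalizing the weights gives (6), because $(1+5\delta)/(1-\delta)^2\le1+10\delta$. This proves Theorems 3 and 1. □

### 4.5 A Decoupling Bound for Any Shared Variable

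The decoupling theorem of [18] concerns one particular cone. We now allow arbitrary convex sets, tractable or not.

Fix $k$ and $d$. A *relaxation of (1) with shared dimension $h$* consists of a real vector space $V$, a map $\Lambda:\mathbb R^{kd}\to\mathbb R^h$, and the following objects.

- For each datum $\omega=(A,b)$, a map $\mu_\omega:\mathbb R^{kd}\to V$ and a convex set $R_\omega\subseteq\mathbb R^h\times V$ containing all pairs $(\Lambda(X),\mu_\omega(X))$.
- For all $n$ and $\tau$, a convex set $K_{n,\tau}\subseteq\mathbb R^h\times V$ containing $(\Lambda(X),\sum_i\mu_{\omega_i}(X))$ whenever $X$ has cost at most $\tau$ on data $\omega_1,\dots,\omega_n$.

Its value is the infimum of the $\tau$ for which there are $\Lambda^*$ and $\mu_i$ with $(\Lambda^*,\mu_i)\in R_{\omega_i}$ for all $i$ and $(\Lambda^*,\sum_i\mu_i)\in K_{n,\tau}$.

In (3)–(4), $\Lambda^*$ is $L$, and $\mu_i$ is the quadratic form that datum $i$ contributes to (4). In [18], $\mu_i$ is the scalar cost of datum $i$, and $X$ is confined to a polytope. Confinement to a full-dimensional polytope does not affect the proof below, since it lifts only finitely many solutions and these can be moved inside by an affine map.

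**Theorem 4 (Decoupling).** *Let $k\ge3$, $d\ge2k$ and $p=\lfloor(k-1)/2\rfloor$. Every relaxation of (1) with shared dimension $h\le2^{2^p}-2$ has unbounded gap.*

*Proof.* We build $2^{2^p}$ solutions and an instance of large optimum in which each datum is cheap for all but at most one of them.

**Codes.** Let $\mathcal U=\{0,1\}^{2^p}$. For $0\le a<p$, cut $u\in\mathcal U$ into blocks of length $2^a$. Read them as integers $z_1,z_2,\dots$ between $0$ and $m_a=2^{2^a}-1$, and put

$$\phi_a^+(u)=0^{z_1}1\,0^{z_2}1\cdots,\qquad\phi_a^-(u)=0^{m_a-z_1}1\,0^{m_a-z_2}1\cdots.$$

Add one or two copies of the identity to obtain $k$ codes $\phi_1,\dots,\phi_k$. Pad all code words with zeros to a common length $T$.

We claim that for any $y_1,\dots,y_k\in\{0,1\}^T$ there are words $v_j$ of length at most $T$ with two properties. First, $v_j$ is not a prefix of $y_j$. Second, all but at most one $u\in\mathcal U$ are *covered*, meaning that some $v_j$ is a prefix of $\phi_j(u)$.

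Let $u^*$ consist of the first $2^p$ letters of the $y_j$ that belongs to the first identity code. We maintain an interval of positions containing the first difference between $u^*$ and every uncovered $u\ne u^*$. Initially it contains all positions.

For $a=p-1,\dots,0$, the interval consists of two blocks of length $2^a$, numbered $s$ and $s+1$. Let $v^\pm$ be the $\phi_a^\pm$-encodings of the first $s$ blocks of $u^*$.

- If one of $v^\pm$ is not a prefix of its $y_j$, select it. It covers every $u$ whose first difference is in block $s+1$. Continue with block $s$.
- Otherwise, select both $v^\pm$ with the final $1$ changed to $0$. They cover every $u$ whose first difference is in block $s$, since its digit there is larger or smaller than that of $u^*$. Continue with block $s+1$.

When one position $s$ remains, select for the identity code the first $s$ letters of $u^*$ with the last one flipped. Let any unselected $v_j$ be the letter with which $y_j$ does not begin. This proves the claim.

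**The instance.** For $\Gamma\ge3$ and a word $v$, put

$$\iota(v)=\sum_sv(s)\,\Gamma^{-s},\qquad f_v(\xi)=\tfrac12\Gamma^{|v|+1}(\xi-\iota(v)).$$

If $v$ is a prefix of $y$, then $|f_v(\iota(y))|\le1$. Now let $\xi\in\mathbb R$, and choose $y\in\{0,1\}^T$ with $\iota(y)$ nearest to $\xi$. If $|v|\le T$ and $v$ is not a prefix of $y$, then

$$|\xi-\iota(v)|\ge\tfrac12|\iota(y)-\iota(v)|\ge\tfrac14\Gamma^{-|v|},$$

so $|f_v(\xi)|\ge\Gamma/8$.

Consider the lines $E_j=\{e_j+\xi e_{k+j}:\xi\in\mathbb R\}\subset\mathbb R^d$. For each tuple $(y_j)_j$, with words $(v_j)_j$ from the claim, create a datum with $b=0$ and a single row $A$ such that $A(e_j+\xi e_{k+j})=f_{v_j}(\xi)$ for all $j$ and $\xi$. Add $k$ data with costs $W\operatorname{dist}(x,E_j)^2$, where $W$ exceeds $\Gamma^2$ and the squared norms of all these rows. The number $n=2^{kT}+k$ of data is independent of $\Gamma$.

Let $X_u=(e_j+\iota(\phi_j(u))e_{k+j})_j$. Every datum costs at most one at $X_u$, for all but at most one $u$.

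On the other hand, $\mathrm{OPT}\ge(\Gamma/16)^2$. A cheaper solution would have a model within distance $\Gamma/(16\sqrt W)$ of each line $E_j$. These $k$ models are distinct, so there are no others. Their projections onto the lines give numbers $\xi_j$, and hence nearest words $y_j$. The datum of this tuple has residual at least $\Gamma/8-\Gamma/16$ at every model, a contradiction.

**The relaxation.** By Radon's theorem, there are disjoint $\mathcal U_1,\mathcal U_2\subset\mathcal U$ and a point $\Lambda^*$ that is a convex combination of the $\Lambda(X_u)$ over each of them. For datum $\omega_i$, one of the two sets avoids its exceptional word. Let $\mu_i$ be the corresponding convex combination of the $\mu_{\omega_i}(X_u)$. Then $(\Lambda^*,\mu_i)\in R_{\omega_i}$.

Each of these $X_u$ costs at most $n$ on $n$ copies of $\omega_i$. Hence $(\Lambda^*,n\mu_i)\in K_{n,n}$, and averaging over $i$ gives $(\Lambda^*,\sum_i\mu_i)\in K_{n,n}$. The value is thus at most $n$, while $\mathrm{OPT}\to\infty$ as $\Gamma\to\infty$. □

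## 5 Special Cases

**Euclidean Clustering.** For $k$-means, the level is polynomial and does not depend on the dimension. For fixed $k$ and $\varepsilon$, the relaxation therefore has size linear in $n$ and polynomial in $d$.

**Theorem 5.** *There is $t_2\le(2k/\varepsilon)^{O(1)}$ such that $\mathrm{OPT}\le(1+\varepsilon)\tau_t$ for all $t\ge t_2$ and all $k$-means instances in all dimensions.*

*Proof.* Assume $\mathrm{OPT}>0$, and let $\tau>\tau_t$.

We first allow the level to depend polynomially on $d$, using the sensitivity bound of [14]. Let $X^*$ be optimal, and let $i$ lie in its cluster $C$ with center $x^*$. For any $X$, averaging the squared triangle inequality over $C$ gives $\min_j\|x^*-x_j\|^2\le4F(X)/|C|$. Hence

$$c_i(X)\le s_iF(X),\qquad s_i=\frac{2c_i(X^*)}{\mathrm{OPT}}+\frac8{|C|},\qquad\sum_is_i\le10k.$$

Theorem 2 with accuracy $\varepsilon'$ and $\pi_i\propto s_i$ yields $F(X)\le(1+\varepsilon')\tau+10k\varepsilon'F(X)$. With $\varepsilon'=\varepsilon/(30k)$, the gap is at most $1+\varepsilon$ at level $(2kd/\varepsilon)^{O(1)}$.

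Now let $d>d'=k+\lceil k/\varepsilon\rceil$. We carry out the dimension reduction of [8] inside the relaxation. Write $b_i=b_i'+b_i''$ and $x_j=x_j'+x_j''$, where the first summand is the projection onto the top $d'$ eigenvectors of $\sum_ib_ib_i^\top$. Let $\lambda$ be the next eigenvalue, and put $\Delta=\sum_i\|b_i''\|^2$. The optimal centers span at most $k$ dimensions, so OPT is at least the sum of all but the top $k$ eigenvalues. Thus $k\lambda\le\varepsilon\,\mathrm{OPT}$.

For $\beta>0$, put

$$z_j=\|x_j''\|^2+\beta,\qquad w=\prod_jz_j,\qquad\psi_i=\sum_j\frac w{z_j}\langle x_j'',b_i''\rangle^2.$$

The polynomials

$$w\big(\|x_j''-b_i''\|^2+\beta-\|b_i''\|^2\big)+\psi_i\qquad\text{and}\qquad k\lambda w-\sum_i\psi_i$$

are SOS. For the first, the $j$-th term of $\psi_i$ completes the square $(w/z_j)(z_j-\langle x_j'',b_i''\rangle)^2$. For the second, each $\lambda z_j-\sum_i\langle x_j'',b_i''\rangle^2$ is a nonnegative quadratic. Consequently, for $p\in\mathcal P_{t-k}$,

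$$\sum_{i,j}L_{ij}\big(wp^2\|x_j''-b_i''\|^2\big)\ge(\Delta-n\beta-k\lambda)\,L(wp^2).$$

As $wp^2$ is an SOS of degree at most $2t$, (4) holds with $wp^2$ in place of $p^2$. Subtract the last inequality from it, and note that $L(w)\ge\beta^k>0$. The functionals $f\mapsto L_{ij}(wf)/L(w)$, restricted to polynomials in the $x_j'$, are then feasible for the data $b_i'$ at level $t-k$, with bound $\tau-\Delta+k\lambda+n\beta$.

Let $\mathrm{OPT}'$ be the optimum for the data $b_i'$. Applying the first part in dimension $d'$ and letting $\beta\to0$ gives

$$\mathrm{OPT}\le\mathrm{OPT}'+\Delta\le(1+\varepsilon)(\tau-\Delta+k\lambda)+\Delta\le(1+\varepsilon)(\tau+\varepsilon\,\mathrm{OPT}).$$

Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. □

**Hyperplane and Subspace Clustering.** Suppose points $z_i\in\mathbb R^D$ are to be fitted by $k$ affine subspaces of dimension $p$, minimizing the sum of squared orthogonal distances. Denote the optimum by $\mathrm{OPT}^\perp$. A finite disjunction, chosen independently of the data, reduces this to (2).

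Fix a $p$-dimensional linear subspace $U$. For the graph of $u\mapsto Gu+g$ from $U$ to $U^\perp$, the residual

$$\|z_{U^\perp}-Gz_U-g\|^2$$

is a nonnegative quadratic in $(G,g)$. It lies between the squared distance of $z$ to the graph and $1+\|G\|^2$ times that quantity. By compactness of the Grassmannian, finitely many $U$ suffice to represent every $p$-dimensional affine subspace with $\|G\|^2\le\varepsilon$.

Each $k$-tuple of these $U$ gives an instance of (2). If $\tau^\perp$ is the least of their values $\tau_{t^*}$, then Theorem 1 yields

$$\frac{\tau^\perp}{1+\varepsilon}\ \le\ \mathrm{OPT}^\perp\ \le\ (1+\varepsilon)\,\tau^\perp.$$

The total size remains linear in $n$. Setting $g=0$ treats linear subspaces, including the dependent lines in the plane that motivated [18].

## 6 Conclusion

A relaxation with one shared matrix and a bounded number of blocks per datum can solve affine subspace clustering to any fixed relative accuracy, with no assumption on the data and no prior knowledge of the solution. In the moment formulation, the linear objective fails at every level, whereas one matrix inequality succeeds at a level independent of the data. For general data the shared dimension must be doubly exponential, although the exponents in Theorems 1 and 4 remain far apart. Polynomial levels suffice for $k$-means, and for all data once a small fraction may be discarded. How tight the first few levels are in practice remains open.
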